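# A sharp threshold for convergence of the constraint violation in a momentum-based linearized augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without a constraint qualification, a penalty method need not become feasible, but one expects its constraint violation to settle at some level. For the momentum-based linearized augmented Lagrangian method (MLALM), Shi, Wang and Wang proved an averaged form of this property, using superlinearly growing batches. We determine exactly when it holds. Let the penalty parameter grow like $t^{\iota}$, the momentum parameter decay like $t^{-\tau}$, and the batch size grow like $t^q$. The violation converges almost surely for every problem with a compact domain if and only if $2\iota+\tau+q>1$. Otherwise there is a problem with one constraint and bounded additive noise on which the method approaches and loses feasibility infinitely often, and even the averaged expected violation has no limit. The same construction shows that the objective values of projected STORM can oscillate forever under its usual exponents, at any prescribed finite order of smoothness. We also locate the threshold under a Sard condition. Finally, for definable constraints, we show that single-sample MLALM needs $\mathcal O(\epsilon^{-3})$ stochastic gradients at any fixed confidence level, with no constraint qualification and no nearly feasible initial point.

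**Keywords:** Nonconvex optimization, augmented Lagrangian function, recursive momentum, constraint violation, almost sure convergence, Sard property

**Mathematics Subject Classification:** 90C30, 90C15, 65K05, 62L20

## 1 Introduction

We study the problem
$$
\min_{x\in X}\ \{f(x)\equiv\mathbb E_\xi[\mathbf F(x;\xi)]\}+h(x)\quad\text{s.t.}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le0,\ i\in\mathcal I. \tag{1}
$$
Here $X\subseteq\mathbb R^n$ is closed and convex, $h$ is convex, and $f$ and the $c_i$ are smooth and possibly nonconvex. The constraints are evaluated exactly, while $\nabla f$ is sampled. We measure the constraint violation by
$$
V(x):=\tfrac12\|c_{\mathcal E}(x)\|^2+\tfrac12\|[c_{\mathcal I}(x)]_+\|^2 .
$$

For deterministic penalty methods, a classical observation is that the violation has a limit when the penalty parameter tends to infinity; see, for example, [23]. A run then either becomes feasible or stalls at a definite level. Shi, Wang and Wang [19] obtained a stochastic analogue for MLALM, which combines a linearized augmented Lagrangian with the recursive momentum estimator STORM [8]. With batch sizes $t^q$, $q>1$, they showed that
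$$
\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[V(x^t)]\quad\text{exists.} \tag{2}
$$
The purpose of momentum, however, is to avoid large batches. This raises our question: *does the violation still settle when MLALM draws one sample per iteration?*

Related almost sure results for constrained problems rely on extended constraint qualifications [7, 11]. For unconstrained stochastic gradient methods, function values converge under square-summable steps [5]. With larger steps one assumes that the critical values contain no interval [4], a property that can fail by Whitney's example [21]. The counterexamples to convergence closest to ours use nonsmooth functions [9, 17] or rare, very large errors [10]. They leave open what happens with smooth data and bounded noise.

The question also bears on complexity. MLALM finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-4})$ stochastic gradients, and with $\mathcal O(\epsilon^{-3})$ if it starts nearly feasible [19]. The latter is the optimal dimension-free order for unconstrained problems [2]. Other variance-reduced analyses [1, 12, 13] impose an error bound or a regularity condition on the constraints. In particular, Lu, Mei and Xiao [13] obtain $\tilde{\mathcal O}(\epsilon^{-3})$ from an arbitrary start, under an error bound that excludes infeasible stationary points.

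| Result | Batch size | Extra condition | Conclusion |
|---|---|---|---|
| [19, Theorem 1] | $t^q$, $q>1$ | $\tau=\iota$ | (2) holds |
| Theorems 1 and 2 | $t^q$, $q\ge0$ | none | $V(x^t)$ always converges a.s. iff $2\iota+\tau+q>1$; likewise for (2) |
| Theorem 3 | $t^q$, $q\ge0$ | Sard property | threshold at $2\iota+2\tau+q=1$ |
| [19, Corollary 1] | 1, after an initial batch | nearly feasible start | $\mathcal O(\epsilon^{-3})$ in mean square |
| [13] | 1 | global error bound | $\tilde{\mathcal O}(\epsilon^{-3})$, surely $\epsilon$-feasible |
| Theorem 4 | 1 | definable constraints | $\mathcal O(\epsilon^{-3})$ at any fixed confidence |

Table 1: Comparison of results for compact $X$. The exponents are defined in (6).

### 1.1 Contributions

1. If $2\iota+\tau+q>1$, the violation itself converges, without averaging (Theorem 1). For the schedule of [19, Theorem 1], one sample per iteration suffices when $\iota>1/3$.

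2. If $2\iota+\tau+q\le1$, both almost sure convergence and (2) can fail (Theorem 2). This is our main result. The example has a box domain, one constraint, and additive noise taking four values.

3. The construction gives an exact threshold for convergence of the objective values of projected STORM with $\iota<\tau\le2\iota$ (Corollary 1). The usual exponents lie on the divergent side.

4. A Sard condition moves the threshold to $2\iota+2\tau+q=1$ (Theorem 3). For definable constraints, the violation settles quickly enough to give the order $\epsilon^{-3}$ from any initial point (Theorem 4).

Our example is a *correlation ratchet*, a device from statistical physics that converts correlated noise into directed motion [14]. We wind it around a Whitney-type arc of critical points, built from a snowflake curve in the spirit of [16]. The Lyapunov function of Section 3 adapts the usual one for STORM [8, 22]. As in [13], we also view the iteration as an inexact projected gradient method for $V$.

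### 1.2 Notation and preliminaries

We write $\mathbf d$ for Euclidean distance, $\Pi_X$ for the projection onto $X$, and $\mathcal N_X$ for the normal cone. Put $m:=|\mathcal E\cup\mathcal I|$ and
$$
\chi(x):=\mathbf d(\nabla V(x),-\mathcal N_X(x)).
$$
A *critical value* is a number $V(x)$ with $x\in X$ and $\chi(x)=0$. The letter $K$ denotes positive constants that may change from line to line. We write $A\lesssim B$ for $A\le KB$, and $A\asymp B$ when also $B\lesssim A$. The $C^{p-1,1}$ norm bounds all derivatives of order less than $p$ and the Lipschitz constant of those of order $p-1$.

The following assumptions of [19] are in force throughout.

**Assumption 1** *The gradients of $f$ and the $c_i$ are $L$-Lipschitz on the closed convex set $X$. The function $h:\mathbb R^n\to\mathbb R$ is convex, and $f+h\ge C^*$ on $X$.*

**Assumption 2** *On $X$ we have $|c_i|\le C$ for $i\in\mathcal E$ and $c_i\le C$ for $i\in\mathcal I$. There, $\nabla f$, the $\nabla c_i$ and all subgradients of $h$ have norm at most $G$.*

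**Assumption 3** *For $x,x'\in X$, $\ \mathbb E\|\nabla\mathbf F(x;\xi)-\nabla\mathbf F(x';\xi)\|^2\le L^2\|x-x'\|^2$.*

**Assumption 4** *For $x\in X$, $\ \mathbb E\nabla\mathbf F(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla\mathbf F(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.*

We use the Robbins–Siegmund theorem [18]. If nonnegative adapted sequences satisfy $\mathbb E[A_{t+1}\mid\mathcal F_t]\le A_t-B_t+C_t$ and $\sum C_t<\infty$ almost surely (a.s.), then a.s. $A_t$ converges and $\sum B_t<\infty$.

### 1.3 Outline

Section 2 recalls the method, and Section 3 collects one-step estimates. Section 4 establishes the convergence thresholds, Section 5 treats oracle complexity, and Section 6 concludes. The ratchet is constructed and analyzed in the appendix.

## 2 Momentum-based linearized augmented Lagrangian method

The augmented Lagrangian of (1) is $\mathcal L_\beta=f+h+\Psi_\beta$, where
$$
\Psi_\beta(x,\lambda):=\frac1{2\beta}\Big(\|\lambda_{\mathcal E}+\beta c_{\mathcal E}(x)\|^2+\|[\lambda_{\mathcal I}+\beta c_{\mathcal I}(x)]_+\|^2-\|\lambda\|^2\Big).
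$$
Let $\mathbf F_t$ be the average of $\mathbf F(\cdot;\xi)$ over a fresh batch $\mathcal J_t$ of independent samples. Starting from $x^1\in X$, $\lambda^1=0$ and $d^1=\nabla\mathbf F_1(x^1)$, MLALM computes
$$
x^{t+1}=\arg\min_{x\in X}\Big\{\langle d^t+\nabla_x\Psi_{\beta_t}(x^t,\lambda^t),x\rangle+h(x)+\frac{\|x-x^t\|^2}{2\eta_t}\Big\}, \tag{3}
$$
$$
\lambda_i^{t+1}=\lambda_i^t+\rho_t\begin{cases}c_i(x^{t+1}),&i\in\mathcal E,\\ \max\{-\lambda_i^t/\beta_t,\ c_i(x^{t+1})\},&i\in\mathcal I,\end{cases} \tag{4}
$$
$$
d^{t+1}=\nabla\mathbf F_{t+1}(x^{t+1})+(1-\alpha_t)\big(d^t-\nabla\mathbf F_{t+1}(x^t)\big). \tag{5}
$$
In [19], the recursion (5) is applied to $f+\Psi_{\beta_t}$. The deterministic terms cancel there, so the iterates are the same.

We take
$$
\beta_t=\beta_1t^{\iota},\quad\eta_t=\eta_1t^{-\iota},\quad\alpha_t=\alpha_1t^{-\tau},\quad|\mathcal J_t|=\lceil t^q\rceil,\quad\rho_t=\rho_1t^{-\theta}, \tag{6}
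$$
and put $\gamma:=\eta_t\beta_t=\eta_1\beta_1$. With $\tilde L:=(L+mCL\sum_t\rho_t)/\beta_1+mG^2+mCL$, we always require
$$
0<\tau\le2\iota<1,\quad q\ge0,\quad\theta>1,\quad0<\rho_1<\beta_1,\quad0<\gamma\tilde L\le\tfrac12,\quad8\eta_1^2L^2\le\alpha_1<1. \tag{7}
$$
The global convergence analysis of [19] has $\tau=\iota$. Its complexity analysis uses the fixed-horizon version of $\tau=2\iota$.

Let $\mathcal F_t$ be generated by the first $t$ batches, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Both $x^{t+1}$ and $\lambda^{t+1}$ are $\mathcal F_t$-measurable. Define $\varepsilon^t:=d^t-\nabla f(x^t)$, $\Delta^t:=x^{t+1}-x^t$ and
$$
S_{t+1}:=\mathbf d\big(\nabla f(x^{t+1})+\partial h(x^{t+1})+\nabla_x\Psi_{\beta_t}(x^{t+1},\lambda^{t+1}),\,-\mathcal N_X(x^{t+1})\big).
$$
This is a Lagrangian stationarity residual with nonnegative inequality multipliers. Thus $x^{t+1}$ is $\epsilon$-stationary in the sense of [19] when $S_{t+1}$ and $\chi(x^{t+1})$ have root mean square at most $\epsilon$.

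## 3 Auxiliary lemmas

The first lemma collects Lemmas 2 and 5, inequality (18), and the conditional estimate proved in Lemma 8 of [19].

**Lemma 1** ([19]) *The multipliers are uniformly bounded, $\|\lambda^{t+1}-\lambda^t\|\lesssim\rho_t$, and*
$$
\mathcal L_{\beta_t}(x^{t+1},\lambda^t)\le\mathcal L_{\beta_t}(x^t,\lambda^t)-\frac{\|\Delta^t\|^2}{4\eta_t}+\frac{\eta_t}2\|\varepsilon^t\|^2, \tag{8}
$$
$$
\mathbb E_t\|\varepsilon^{t+1}\|^2\le(1-\alpha_t)\|\varepsilon^t\|^2+\frac{2\alpha_t^2\sigma^2+2L^2\|\Delta^t\|^2}{|\mathcal J_{t+1}|}, \tag{9}
$$
$$
S_{t+1}^2\lesssim\rho_t^2+\|\varepsilon^t\|^2+\eta_t^{-2}\|\Delta^t\|^2. \tag{10}
$$

We work with the nonnegative quantities
$$
W_t:=\frac{f(x^t)+h(x^t)-C^*}{\beta_t}+\frac12\Big\|c_{\mathcal E}(x^t)+\frac{\lambda_{\mathcal E}^t}{\beta_t}\Big\|^2+\frac12\Big\|\Big[c_{\mathcal I}(x^t)+\frac{\lambda_{\mathcal I}^t}{\beta_t}\Big]_+\Big\|^2,\qquad
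Z_t:=W_t+\frac{3\eta_t^2}{4\gamma\alpha_t}\|\varepsilon^t\|^2 .
$$
Assumption 2 and the boundedness of the multipliers give
$$
|W_t-V(x^t)|\lesssim t^{-\iota}\big(1+f(x^t)+h(x^t)-C^*\big). \tag{11}
$$

**Lemma 2** *For every $t\ge1$,*
$$
W_{t+1}\le W_t-\frac{\|\Delta^t\|^2}{4\gamma}+\frac{\eta_t^2\|\varepsilon^t\|^2}{2\gamma}+Kt^{-1-\iota}, \tag{12}
$$
$$
\mathbb E_tZ_{t+1}\le Z_t-\frac{\|\Delta^t\|^2+\eta_t^2\|\varepsilon^t\|^2}{16\gamma}+K\big(t^{-1-\iota}+t^{-2\iota-\tau-q}\big). \tag{13}
$$

*Proof.* Dividing (8) by $\beta_t$ bounds the change of $W_t$ when $x^t$ is replaced by $x^{t+1}$. Next replace $(\beta_t,\lambda^t)$ by $(\beta_{t+1},\lambda^{t+1})$. The first term of $W$ does not increase. The other two change by at most
$$
K\|\lambda^{t+1}/\beta_{t+1}-\lambda^t/\beta_t\|\lesssim t^{-1-\iota}.
$$
This proves (12).

The weight $3\eta_t^2/(4\gamma\alpha_t)$ is nonincreasing, and by (7) it is at most $3/(32\gamma L^2)$. Multiply (9) by this weight and add (12) to obtain (13). □

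**Lemma 3** *For every $t\ge1$,*
$$
\chi(x^{t+1})\lesssim\|\Delta^t\|+\eta_t(1+\|\varepsilon^t\|), \tag{14}
$$
$$
V(x^{t+1})+K^{-1}\chi(x^{t+1})^2\le V(x^t)+K\eta_t^2(1+\|\varepsilon^t\|^2). \tag{15}
$$

*Proof.* The difference $\nabla_x\Psi_{\beta_t}(x^t,\lambda^t)-\beta_t\nabla V(x^t)$ is uniformly bounded. Hence the optimality condition of (3) reads
$$
-(\Delta^t+\gamma\nabla V(x^t)+v^t)\in\mathcal N_X(x^{t+1})\quad\text{with}\quad\|v^t\|\lesssim\eta_t(1+\|\varepsilon^t\|).
$$
Since $\nabla V$ is $\tilde L$-Lipschitz, (14) follows. Testing the inclusion against $x^t-x^{t+1}$ and using $\gamma\tilde L\le1/2$ gives
$$
V(x^{t+1})\le V(x^t)-\frac{\|\Delta^t\|^2}{4\gamma}+\frac{\|v^t\|^2}{2\gamma}.
$$
Together with (14), this proves (15). □

## 4 Global convergence analysis

### 4.1 General constraints

**Theorem 1** *Let $2\iota+\tau+q>1$. Then $\chi(x^t)\to0$ a.s., and there is a random variable $V_\infty$ with the following properties.*

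*(i) If $\sup_t\mathbb E[f(x^t)+h(x^t)]<\infty$, then $\mathbb E|V(x^t)-V_\infty|\to0$. In particular, (2) holds.*

*(ii) If $f+h$ is bounded on $X$, for instance if $X$ is compact, then $V(x^t)\to V_\infty$ a.s.*

*Proof.* Taking expectations in (13) and summing yields
$$
\sum_t\mathbb E\big[\|\Delta^t\|^2+\eta_t^2\|\varepsilon^t\|^2\big]<\infty. \tag{16}
$$
So $\chi(x^t)\to0$ a.s. by (14). By (12), the positive increments of $W_t\ge0$ are a.s. summable. Hence $W_t$ has a finite a.s. limit $V_\infty$, and (11) gives (ii). In case (i), (11) gives convergence in probability, which suffices because $V$ is bounded. □

The moment condition in (i) is the one used for (2) in [19]. We now show that the condition on the exponents is necessary, including in the boundary case.

**Theorem 2** *Fix $L,G,C,\sigma>0$, $m=1$ and parameters (6)–(7) with $2\iota+\tau+q\le1$. Let $p\ge2$ be an integer with*
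$$
(p-1)(2\iota+q-\tau)<2\iota+\tau+q,
$$
*and let $\epsilon_0\in(0,1)$. Then there are a feasible instance of (1) satisfying Assumptions 1–4 and an initial point with the following properties.*

*(i) $X$ is a box, $f=h=0$, and the constraint function is $C^{p-1,1}$. The gradient noise is bounded and independent of $x$.*

*(ii) With probability at least $1-\epsilon_0$, the limit points of $V(x^t)$ fill an interval $[0,\bar v]$ with $\bar v>0$.*

*(iii) The limit (2) does not exist.*

**Remark 1** The value $p=2$ is always allowed. With one sample and $\tau=\iota$ we may take $p=3$, so the constraint has a Lipschitz Hessian. With one sample and $\tau=2\iota$, every $p$ is allowed. The dimension depends only on $p$ and the exponents.

Here is the mechanism. Put $b:=\iota+(\tau+q)/2$. The force $\eta_t\varepsilon^t$ has size about $t^{-b}$ and keeps its direction for about $t^\tau$ iterations. Consider a valley in which long, gentle ascents alternate with short, steep descents. The force can push the iterate up a gentle slope, but it cannot push it backwards up a steep one. The iterate therefore advances at speed about $t^{-b}$ and can gain a height of almost $t^{-2b}$ per iteration. These gains have infinite sum exactly when $2b\le1$.

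The next proposition makes this precise. Let $\xi$ be uniform on $\{\pm\sigma/\sqrt2\}^2$, let $\bar\xi^t$ be the mean of $\lceil t^q\rceil$ fresh copies, and set
$$
\varepsilon^1=\bar\xi^1,\qquad\varepsilon^{t+1}=(1-\alpha_t)\varepsilon^t+\alpha_t\bar\xi^{t+1}. \tag{17}
$$
We identify $\mathbb R^2$ with the first two coordinates of $\mathbb R^n$.

**Proposition 1** *Let $\eta_t,\alpha_t$ be as in (6), with $\eta_1>0$ and $\alpha_1\in(0,1)$. Suppose that a number $g$ and an integer $p\ge2$ satisfy*
$$
0\le g<\tau\le b,\qquad2b-g\le1,\qquad(p-1)(b-\tau)<b-g. \tag{18}
$$
*Then there are a box $X$ and a constant $M$ with the following property. For all $\kappa_0>0$ and $\epsilon_0\in(0,1)$, there are $x^1\in X$ and a function $\Phi$ of $C^{p-1,1}$ norm at most $M$ on $X$ such that the statement below holds.*

*Let*
$$
x^{t+1}=\Pi_X\big(x^t-\gamma_t\nabla\Phi(x^t)-\eta_t\varepsilon^t\big), \tag{19}
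$$
*where the $\gamma_t$ are adapted and satisfy $\kappa_0t^{-g}\Phi(x^t)\le\gamma_t\le t^{-g}$ whenever $\Phi(x^1),\dots,\Phi(x^t)>0$. Then, with probability at least $1-\epsilon_0$, all $\Phi(x^t)$ are positive, their limit points fill $[0,2]$, and*
$$
\limsup_{t\to\infty}\big|\Phi(x^t)-1-\sin\log\log(t^{1-b})\big|\le\tfrac1{10}. \tag{20}
$$

*Proof.* See Appendix B. □

*Proof of Theorem 2.* Apply Proposition 1 with $g=0$. Take $\mathbf F(x;\xi)=\langle\xi,x\rangle$, $h=0$ and the single constraint $c:=\kappa\Phi=0$. Then (5) becomes (17), and (3) becomes (19) with
$$
\gamma_t=\kappa\big(\eta_t\lambda^t+\gamma\kappa\Phi(x^t)\big).
$$
While $\Phi$ stays positive, $0\le\lambda^t\le C\sum_k\rho_k$. Choose $\kappa>0$ so small that Assumptions 1–2 hold with the given constants and $\gamma_t\le1$. This choice depends on $\Phi$ only through $M$, so we may then set $\kappa_0=\gamma\kappa^2$. Assumptions 3–4 are immediate.

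This proves (i), and (ii) with $\bar v=2\kappa^2$. The instance is feasible because $X$ is compact and $0$ is a limit point of $c(x^t)$.

For (iii), decrease $\epsilon_0$ beforehand so that $0.01+\epsilon_0M^2<3.61(1-\epsilon_0)$. For $T/\log T\le t\le T$ we have $\log\log(t^{1-b})=\log\log(T^{1-b})+o(1)$. Let $T\to\infty$ along sequences on which $\sin\log\log(T^{1-b})$ tends to $-1$ and to $1$, respectively. Since $|\Phi|\le M$, (20) and Fatou's lemma give
$$
\liminf_{T}\frac1T\sum_{t\le T}\mathbb E\,\Phi(x^t)^2\le0.01+\epsilon_0M^2<3.61(1-\epsilon_0)\le\limsup_T\frac1T\sum_{t\le T}\mathbb E\,\Phi(x^t)^2.\qquad\square
$$

The same example works with the inequality constraint $c\le0$, since the two runs agree while $c(x^t)>0$.

Without functional constraints and with $h=0$, the method is projected STORM: $x^{t+1}=\Pi_X(x^t-\eta_td^t)$.

**Corollary 1** *Consider single-sample projected STORM with $0<\iota<\tau\le2\iota<1$, $\eta_1L\le1/2$ and $8\eta_1^2L^2\le\alpha_1<1$. Then $f(x^t)$ converges a.s. for every instance satisfying Assumptions 1–4 if and only if $\iota+\tau>1$.*

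*For the exponents $\iota=1/3$, $\tau=2/3$ of [8, 22] and every $p\ge2$, convergence fails with probability arbitrarily close to one for some $C^{p-1,1}$ objective on a box with bounded additive noise.*

*Proof.* Suppose $\iota+\tau\le1$. Apply Proposition 1 with $g=\iota$ and $q=0$. Condition (18) allows $p=2$, and it allows every $p$ when $\tau=2\iota$. Take $\mathbf F(x;\xi)=\kappa\Phi(x)+\langle\xi,x\rangle$ with small $\kappa$. Then $\gamma_t=\kappa\eta_t$, and $\kappa_0=\kappa\eta_1/M$ is admissible.

Suppose $\iota+\tau>1$. Inequality (8) holds with $f$ in place of $\mathcal L$. Put $A_t:=f(x^t)-C^*+\frac{3\eta_t}{4\alpha_t}\|\varepsilon^t\|^2$. Consecutive weights have ratio $1+\mathcal O(1/t)=1+o(\alpha_t)$. So (8) and (9) give, for large $t$,
$$
\mathbb E_tA_{t+1}\le A_t-\tfrac18\eta_t\|\varepsilon^t\|^2+Kt^{-\iota-\tau}.
$$
Thus $\sum\eta_t\|\varepsilon^t\|^2<\infty$ a.s., and $f(x^t)$ converges by (8). □

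### 4.2 Constraints with the Sard property

We say that $V$ has the *Sard property* if its set of critical values contains no interval of positive length.

**Theorem 3** *Let $X$ be compact and let $V$ have the Sard property. If $2\iota+2\tau+q>1$, then $V(x^t)$ converges a.s. If $2\iota+2\tau+q<1$, it can diverge a.s., even for one linear constraint on $X=[-1,1]$.*

*Proof.* Let $2\iota+2\tau+q>1$. Multiply (13) by the decreasing factor $\eta_t^2$, take expectations and sum. Since $4\iota+\tau+q>1$, we get $\sum\eta_t^2\,\mathbb E\|\Delta^t\|^2<\infty$. Now multiply (9) by $\eta_t^2$. By the Robbins–Siegmund theorem, a.s. $\eta_t^2\|\varepsilon^t\|^2$ converges and $\sum\alpha_t\eta_t^2\|\varepsilon^t\|^2<\infty$. The limit is zero because $\sum\alpha_t=\infty$. So the last term of (15) tends to zero a.s.

We finish with the standard level-crossing argument (cf. [4, 7]). If $V(x^t)$ diverges, pick a noncritical $v$ strictly between its lower and upper limits. Since $\chi$ is lower semicontinuous and $X$ is compact, $\chi$ is bounded away from zero on some band $\{|V-v|\le\delta\}$. For large $t$, (15) then shows that $V(x^t)\le v$ implies $V(x^{t+1})\le v$. This is a contradiction.

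Now let $2\iota+2\tau+q<1$. As in [10], we use rare large samples. Take $h=0$, $c(x)=\kappa x$ with small $\kappa>0$, and $\mathbf F(x;\xi)=\xi x$. Let $\xi$ be symmetric with variance at most $\sigma^2$ and $\mathrm P(|\xi|>s)\asymp s^{-2-\delta}$ for $s\ge1$. Then (17) holds with the batch means of this $\xi$, and
$$
x^{t+1}=\Pi_X\big((1-\gamma\kappa^2)x^t-\eta_t\kappa\lambda^t-\eta_t\varepsilon^t\big).
$$
Since $\mathbb E|\varepsilon^t|^2\le\sigma^2$, we have $\mathbb E|x^t|\to0$. Hence $\liminf|x^t|=0$ a.s.

Independent symmetric variables satisfy $\mathrm P(|\sum_j\xi_j|>s)\ge\frac12\mathrm P(\max_j|\xi_j|>s)$. Therefore
$$
\mathrm P\big(|\bar\xi^t|>t^{\iota+\tau+\delta}\big)\gtrsim t^{\,q-(2+\delta)(q+\iota+\tau+\delta)},
$$
which is not summable for small $\delta>0$. By the second Borel–Cantelli lemma and (17), $\eta_t|\varepsilon^t|$ is a.s. unbounded. So $|x^t|=1$ infinitely often. □

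**Remark 2** For one sample and $\tau=\iota$, there are three regimes on compact domains. If $\iota>1/3$, the violation always converges. If $1/4<\iota\le1/3$, it converges under the Sard property but not in general. If $\iota<1/4$, Assumptions 1–4 do not ensure almost sure convergence even for a linear constraint.

## 5 Oracle complexity analysis

In this section, $X$ and the restrictions of the $c_i$ to $X$ are definable in a common o-minimal structure. This covers polynomial and real analytic constraints on compact semialgebraic sets, including both test problems of [19]. No such condition is placed on $f$ or $h$. Infeasible stationary points and rank-deficient Jacobians are allowed.

We use the nonsmooth Kurdyka–Łojasiewicz inequality [6, Theorem 11 of the arXiv version], applied to $V-v$ plus the indicator function of the compact set $X$. For each $v\in\mathbb R$, it provides an increasing continuous definable function $\psi$ on some interval $[0,\delta)$, of class $C^1$ on $(0,\delta)$, such that $\psi(0)=0$ and
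$$
\psi'(|V(x)-v|)\,\chi(x)\ge1\quad\text{whenever }x\in X,\ 0<|V(x)-v|<\delta.
$$
Being definable, $\psi'$ is monotone near $0$, so $s\psi'(s)\le\psi(2s)\le1$ for small $s>0$. Consequently,
$$
|V(x)-v|\le\chi(x)\quad\text{for all }x\in X\text{ with }V(x)\text{ sufficiently close to }v. \tag{21}
$$

**Theorem 4** *Let $X$ be compact, and let $X$ and the constraints be definable. Take $\iota=1/3$, $\tau=2/3$, $q=0$ and any $x^1\in X$. Then a.s.*
$$
|V(x^t)-V_\infty|=\mathcal O(t^{-1/3}).
$$
*Moreover, for every $\epsilon_0>0$ there are an event $\mathcal B$ with $\mathrm P(\mathcal B)\ge1-\epsilon_0$ and a constant $K$ such that*
$$
\mathbb E\big[(S_{R+1}^2+\chi(x^{R+1})^2)\,\mathbf 1_{\mathcal B}\big]\le KT^{-2/3}\qquad\text{for all }T\ge2,
$$
*where $R$ is drawn independently and uniformly from $\{T,\dots,2T-1\}$. Hence $\mathcal O(\epsilon^{-3})$ stochastic gradients make both residuals at most $\epsilon$ with probability at least $1-2\epsilon_0$.*

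*Proof.* By Theorem 1, $a_t:=V(x^t)-V_\infty\to0$ a.s. The weight in $Z_t$ is now constant, and $Z_t$ converges a.s. by (13). Thus $\sup_t\|\varepsilon^t\|<\infty$ a.s. Fix such a sample path. By (15) and (21), there are $K_1,K_2>0$ with
$$
a_{t+1}+K_1a_{t+1}^2\le a_t+K_2t^{-2/3}\quad\text{for all large }t. \tag{22}
$$
The map $a\mapsto a+K_1a^2$ is increasing on $[-1/(2K_1),\infty)$, which eventually contains all $a_t$.

If $a_t<-(K_2/K_1)^{1/2}t^{-1/3}$ for some large $t$, then (22) gives $a_{t+1}\le a_t$. The same then holds at every later step, contradicting $a_t\to0$.

For the upper bound, every sufficiently large $A$ satisfies
$$
At^{-1/3}+K_2t^{-2/3}\le A(t+1)^{-1/3}+K_1A^2(t+1)^{-2/3}\quad\text{for all }t\ge1.
$$
Enlarging $A$ to cover the first index in (22), we get $a_t\le At^{-1/3}$ by induction. This proves the first claim. By (11), it follows that
$$
\Theta:=\sup_tt^{1/3}|W_t-V_\infty|<\infty\quad\text{a.s.}
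$$

Choose a constant $A_0$ such that $\mathcal B:=\{\Theta\le A_0/3\}$ has probability at least $1-\epsilon_0$. By (16), some deterministic $T'\in[T/2,T]$ has $\mathbb E\|\varepsilon^{T'}\|^2\lesssim T^{-1/3}$. Define
$$
N:=\min\Big\{2T,\ \inf\{t\ge T':W_{t+1}<W_{T'}-A_0T^{-1/3}\}\Big\}.
$$
This is a stopping time, because $W_{t+1}$ is $\mathcal F_t$-measurable. We have $N=2T$ on $\mathcal B$, and always $W_N\ge W_{T'}-A_0T^{-1/3}$. Optional stopping in (13) yields
$$
\mathbb E\sum_{t=T'}^{N-1}\big(\|\Delta^t\|^2+\eta_t^2\|\varepsilon^t\|^2\big)\lesssim A_0T^{-1/3}+\mathbb E\|\varepsilon^{T'}\|^2+T^{-1/3}\lesssim T^{-1/3}.
$$
Since $\eta_t^{-2}\asymp T^{2/3}$ in this range, (10) and (14) give the mean-square bound. The last claim follows from Markov's inequality, as $2T$ iterations use at most $4T$ stochastic gradients. □

**Remark 3** The constant in Theorem 4 depends on the instance and on $\epsilon_0$. Unlike the bounds in [19], it is not uniform over all problems satisfying Assumptions 1–4. The algorithm does not need to know it.

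## 6 Conclusion

On compact domains, the constraint violation of MLALM always settles if and only if $\sum_t\eta_t^2\alpha_t/|\mathcal J_t|<\infty$, within the family of schedules (6)–(7). When this series diverges, bounded noise correlated by momentum can carry the iterates away from feasibility infinitely often. The Sard property lowers the threshold, and definability gives the order $\epsilon^{-3}$ from any initial point. We have not determined the boundary case of Theorem 3, or the smallest dimension in which Theorem 2 holds. In a fixed dimension, enough smoothness gives the Sard property for interior critical points, as used in [15].

## Appendix

### A. Auxiliary lemmas

Throughout the appendix (18) holds, so $b<1$ and $b-g\le\min\{b,1-b\}$. Choose $a=1/N$, with $N$ an integer, such that $6ap<b-g$. Then choose $\delta>0$ such that
$$
4\delta<b-g,\qquad2\delta<a(1-b),\qquad\frac{b-g-\delta}{p-1}>b-\tau+2\delta. \tag{23}
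$$
In particular, $3ap+2\delta<b-g$. Put
$$
\nu:=\frac{b-g-\delta}{1-b}\in(3ap,1),\qquad\mu:=\frac{b-\tau+\delta}{1-b}>0.
$$
The valley is parametrized by $s\ge s_0$, where $s_0$ is a large constant. Its radius and stiffness are
$$
r(s):=s^{-3a},\qquad k(s):=r(s)^{p-2}.
$$
The slope, width and spacing of its steep descents are
$$
H(s):=s^{-\nu},\qquad\omega(s):=H(s)^{1/(p-1)},\qquad\ell(s):=s^{-\mu}.
$$
We have $H\le\omega\le r$, $\ \omega=o(\ell)$ and $s^{-1/p}\le r$.

**The valley floor.** Its large-scale profile is
$$
u(s):=1+\sin\log\log s+\frac1{\log s}\in(0,3].
$$
Every derivative of $u$ of positive order is $\mathcal O(1/(s\log s))$.

To add the teeth, set $\bar s_0=s_0$ and $\bar s_{i+1}=\bar s_i+\ell(\bar s_i)$. Write $H_i,\omega_i,\ell_i$ for the values at $\bar s_i$. Fix a smooth $\psi_0:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. Define $Q(s_0)=0$ and
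$$
Q'(s):=H_i\Big[\frac{\omega_i}{\ell_i}\psi_0\Big(\frac{s-\bar s_i}{\ell_i}\Big)-\psi_0\Big(\frac{s-\bar s_i}{\omega_i}\Big)\Big]\quad\text{on }[\bar s_i,\bar s_{i+1}].
$$
The integral of $Q'$ over each cell is zero. Hence
$$
|Q^{(j)}|\lesssim H\omega^{1-j}=\omega^{p-j}\le r^{p-j}\quad\text{for }0\le j\le p.
$$
We call the intervals $[\bar s_i+\omega_i/4,\ \bar s_i+3\omega_i/4]$ *pawls*. The floor $U:=u+Q$ satisfies
$$
U\ge\frac1{2\log s},\qquad|U'|\lesssim H,\qquad U'\le K\Big(\frac1{s\log s}+\frac{H\omega}\ell\Big),\qquad U'\le-\frac H4\ \text{ on the pawls}. \tag{24}
$$

**Winding the valley into a bounded set.** By Assouad's theorem [3], there are $n_0$ and a map $A:[0,3]\to\mathbb R^{n_0}$ with
$$
\|A(v)-A(v')\|\asymp|v-v'|^{1/p}.
$$
Let $\tilde w$ be the convolution of $A\circ u$ with a smooth probability density supported in $[-1,1]$. The oscillation of $A\circ u$ on $[s-1,s+1]$ is $\mathcal O(s^{-1/p})$. Therefore $\tilde w-A\circ u$ and all derivatives of $\tilde w$ of positive order are $\mathcal O(r)$.

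Identifying $\mathbb C$ with $\mathbb R^2$, put
$$
w(s):=\big(s^{-a},\ \exp(\mathrm is^{a}),\ \exp(\mathrm is^{2a}),\dots,\ \exp(\mathrm is^{(N-1)a}),\ \tilde w(s)\big).
$$
For $e=(e_0,\hat e)$, with $e_0$ scalar, define
$$
\Gamma(s,e):=\big((1+e_0)\cos s,\ (1+e_0)\sin s,\ w(s)+\hat e\big).
$$
We use the two bounded tubes
$$
\Omega_1:=\Gamma\{s\ge s_0+1,\ \|e\|\le r(s)\},\qquad\Omega_2:=\Gamma\{s>s_0,\ \|e\|<2r(s)\}.
$$
On these parameter sets, each derivative of $\Gamma$ is bounded. Since $\|w'\|\lesssim s^{-a}$,
$$
D\Gamma(s,e)=O_s+\mathcal O(s^{-a}), \tag{25}
$$
where $O_s$ is an orthogonal matrix with first column $\mathbf t(s):=(-\sin s,\cos s,0)$.

**Lemma A.1** *For large $s_0$, the map $\Gamma$ is a diffeomorphism onto $\Omega_2$, and each derivative of its inverse is bounded. Moreover, there is a $C^{p-1,1}$ function $P$ on the whole space whose value and gradient on $\Omega_1$ are those given by*
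$$
P(\Gamma(s,e))=U(s)+\tfrac12k(s)\|e\|^2. \tag{26}
$$

*Proof.* Suppose that $\Gamma(s,e)=\Gamma(s',e')$ with $s<s'$. Then $s'-s\ge2\pi$ and $\|w(s)-w(s')\|\le4s^{-3a}$. Put $D_j:=s'^{\,ja}-s^{ja}$. The first coordinate of $w$ gives $s'^{\,a}\le2s^a$ and $D_1\le8s^{-a}$.

If $j<N$ and $D_j=\mathcal O(s^{-a})$, the coordinate $\exp(\mathrm is^{ja})$ improves this to $D_j=\mathcal O(s^{-3a})$. Then $D_{j+1}\le2s'^{\,a}D_j=\mathcal O(s^{-2a})$. By induction, $s'-s=D_N=\mathcal O(s^{-a})$, a contradiction. Thus $\Gamma$ is injective, and the first assertion follows from (25). By (25) and the inverse function theorem, $\Omega_2$ also contains the ball of radius $r(s)/2$ about each point $\Gamma(s,e)\in\Omega_1$.

Define $P$ on $\Omega_2$ by (26). The bounds on $u$ and $Q$, together with $\|e\|<2r$, give
$$
|P-u(s)|\lesssim r^p,\qquad\|D^jP\|\lesssim r^{p-j}\quad(1\le j\le p). \tag{27}
$$
We apply Whitney's extension theorem [20, Chapter VI, Theorem 4] to $\Omega_1$. It requires bounded derivatives of order less than $p$, and the following estimate for $z,z'\in\Omega_1$ and $0\le j<p$. At $z'$, the $j$th derivatives of $P$ and of its Taylor polynomial of degree $p-1$ at $z$ differ by $\mathcal O(\|z-z'\|^{p-j})$.

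Let $s,s'$ be the parameters of $z,z'$, and let $\bar r:=\max\{r(s),r(s')\}$. If $\|z-z'\|<\bar r/2$, the segment lies in $\Omega_2$, and Taylor's theorem gives the estimate. Otherwise, (27) bounds every term involving a derivative of positive order. The remaining term satisfies
$$
|P(z)-P(z')|\lesssim\bar r^{\,p}+\|A(u(s))-A(u(s'))\|^p\lesssim(\bar r+\|z-z'\|)^p\lesssim\|z-z'\|^p.\qquad\square
$$

**The force.** Put $\zeta^t:=-\eta_t\varepsilon^t$. Divide time into blocks $I_j:=[t_j,t_{j+1})$, where $t_1=1$ and $t_{j+1}=t_j+\lceil t_j^\tau\rceil$. The numbers $\Lambda_j:=t_j^{\tau-b}\le1$ are nonincreasing. Since $j\asymp t_j^{1-\tau}$,
$$
\sum_{j\le J}\Lambda_j\asymp J\Lambda_J\asymp t_J^{1-b}. \tag{28}
$$
Given $\mathcal F_{t_j}$-measurable unit vectors $v_j\in\mathbb R^2$ and a constant $B\ge1$, call block $j$ *favorable* if
$$
\Big\langle v_j,\sum_{t\in I_j}\zeta^t\Big\rangle\ge\Lambda_j\qquad\text{and}\qquad\sum_{t\in I_j}\|\zeta^t\|\le B\Lambda_j.
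$$

**Lemma A.2** *There are $B\ge1$ and $\vartheta>0$ such that the following event $\mathcal A_T$ has probability tending to one as $T\to\infty$, uniformly in the choice of the $v_j$:*

*(i) $\|\zeta^t\|\le t^{-b}\log t$ for all $t\ge T$;*

*(ii) whenever $t_J\ge T$, at least $\vartheta J$ of the blocks $j<J$ are favorable.*

*Proof.* By (17),
$$
\zeta^{t+1}=\varrho_t\zeta^t-\eta_{t+1}\alpha_t\bar\xi^{t+1},\qquad\varrho_t:=(1-\alpha_t)\eta_{t+1}/\eta_t.
$$
Here $\alpha_t\le1-\varrho_t\sim\alpha_t$. The new term has variance $\asymp\alpha_tt^{-2b}$ in every direction. Since $t\alpha_t\to\infty$, induction gives $\mathbb E\|\zeta^t\|^2\lesssim t^{-2b}$. Each coordinate of $\zeta^t$ is a weighted sum of independent signs. By Hoeffding's inequality, (i) fails at time $t$ with probability at most $4\exp(-(\log t)^2/K)$, which is summable.

For (ii), put $Y_j:=t_j^b\|\zeta^{t_j}\|$. For large $j$, the product of the $\varrho_t$ over $I_j$ lies in $[\exp(-2\alpha_1),\exp(-\alpha_1/2)]$. Thus, for large $j$,
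$$
Y_{j+1}\le\exp(-\alpha_1/3)\,Y_j+Y_j',
$$
where the $Y_j'\ge0$ are independent with bounded second moments. By the strong law of large numbers, $\limsup_J J^{-1}\sum_{j<J}Y_j$ is a.s. at most a deterministic constant. So there is $B_0$ such that a.s., for all large $J$, at least $J/2$ indices $j<J$ have $Y_j\le B_0$. This statement does not involve the $v_j$.

Condition on $\mathcal F_{t_j}$ and suppose that $Y_j\le B_0$. The contribution of $\zeta^{t_j}$ to $\langle v_j,\sum_{t\in I_j}\zeta^t\rangle$ has absolute value at most $2B_0\Lambda_j$. The rest is a weighted sum of independent signs. Its variance is $\asymp t_j^{3\tau}\,t_j^{-\tau-2b}=\Lambda_j^2$, and its weights are $\mathcal O(t_j^{-\iota-q})=o(\Lambda_j)$. By the Berry–Esseen theorem, the first condition for a favorable block has conditional probability at least some constant $8\vartheta>0$ for large $j$.

Also, $\mathbb E_{t_j}\sum_{t\in I_j}\|\zeta^t\|\lesssim(1+B_0)\Lambda_j$. By Markov's inequality, we can fix $B$ so that the second condition fails with conditional probability at most $4\vartheta$. So block $j$ is favorable with conditional probability at least $4\vartheta$ when $Y_j\le B_0$ and $j$ is large.

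Finally, by the Azuma–Hoeffding inequality, the number of favorable $j<J$ falls short of the sum of the conditional probabilities by more than $\vartheta J/2$ with probability at most $\exp(-\vartheta^2J/8)$. This bound is summable and does not depend on the $v_j$, which proves (ii). □

### B. Proof of Proposition 1

Write $x=(z,y)$ and take $X:=X_0\times[0,3]$, where $X_0$ is a box containing $\Omega_2$. The coordinate $y$ acts as a clock: it keeps $z$ near a fixed point until the force has become small.

Let $T$ be a large number such that $s^*:=T^{1-b}$ satisfies $u(s^*)\ge1$. Arbitrarily large such $T$ exist. Put $z^*:=\Gamma(s^*,0)$ and $M_0:=\max_{X_0}|P|$. Fix a smooth nonincreasing function $\varphi$ with $\varphi=1$ on $(-\infty,1]$ and $\varphi=0$ on $[2,\infty)$. Define
$$
\Phi(z,y):=P(z)+\varphi(y)\big(M_0+\tfrac12\|z-z^*\|^2-P(z)\big)+9-y^2,\qquad x^1:=\big(z^*,\exp(-T^{1-g})\big).
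$$
The $C^{p-1,1}$ norm of $\Phi$ on $X$ has a bound $M$ that does not depend on $T$.

In Lemma A.2, let $v_j$ be the value of $\mathbf t$ at the polar angle of the first two coordinates of $z^{t_j}$, taking angle $0$ if they vanish. We work on $\mathcal A_{\sqrt T}$, which has probability at least $1-\epsilon_0$ for large $T$. Below, constants do not depend on $T$. Each $o(\cdot)$ is as $T\to\infty$, uniformly over the times considered and over this event.

**Step 1: releasing the iterate.** While $y^t\le1$, we have $\Phi(x^t)\ge8$, so $\gamma_t\asymp t^{-g}$. Moreover,
$$
y^{t+1}=(1+2\gamma_t)y^t,\qquad\|z^{t+1}-z^*\|\le(1-\gamma_t)\|z^t-z^*\|+\|\zeta^t\|.
$$
So the first time $T_1$ with $y^{T_1}>1$ satisfies $T_1\asymp T$. Iterating the second inequality from time $\lceil T_1/2\rceil$ gives $\|z^{T_1}-z^*\|\lesssim T^{g-b}\log T$.

From then on, as long as $z^t$ is near $z^*$, we have $\Phi(x^t)\ge P(z^t)\ge1/2$, and again $\gamma_t\asymp t^{-g}$. Also, $\partial_y\Phi\le-2$ for $y\ge1$, and $\|\nabla P(z^*)\|\lesssim H(s^*)=T^{g-b+\delta}$. Therefore
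$$
y^{t+1}\ge\min\{3,y^t+2\gamma_t\},\qquad\|z^{t+1}-z^*\|\le(1+K\gamma_t)\|z^t-z^*\|+K\gamma_tT^{g-b+\delta}.
$$
The steps $\gamma_t$ taken from $T_1$ until $y$ reaches $3$ sum to at most $2$. By Gronwall's inequality, $z^t$ stays near $z^*$ during this period. So there is a time $T_2\asymp T$ with
$$
y^{T_2}=3,\qquad\|z^{T_2}-z^*\|\lesssim T^{g-b+\delta}=o(r(s^*)).
$$
Afterwards $y^t=3$ and $\Phi(x^t)=P(z^t)$, as long as the $\gamma_t$ stay positive.

We now prove by induction on $t\ge T_2$ that $z^t=\Gamma(s_t,e_t)$ with
$$
\kappa_1t^{1-b}\le s_t\le t^{1-b+\delta}\log t,\qquad k(s_t)\|e_t\|\le t^{g-b+2\delta}. \tag{29}
$$
The small constant $\kappa_1>0$ is fixed in Step 4, independently of $T$. The case $t=T_2$ follows from Step 1. Assume that (29) holds up to time $t$.

**Step 2: the iterate stays in the valley.** Write $k=k(s_t)$. Since $s_t\le t$ and $3ap+2\delta<b-g$, (29) gives $\|e_t\|=o(r(s_t))$. So $z^t\in\Omega_1$, and (24) yields
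$$
\Phi(x^t)\ge\frac1{2\log t},\qquad\frac{t^{-g}}{\log t}\lesssim\gamma_t\le t^{-g},\qquad|U'(s_t)|\lesssim t^{g-b+\delta}.
$$
In the coordinates $(s,e)$, the gradient of $P$ is $(U'+\frac12k'\|e\|^2,\ ke)$, and $|k'|\|e\|^2\lesssim s^{-1}k\|e\|$. The unprojected step in $z$ therefore has length $\mathcal O(l_t)$, where
$$
l_t:=\gamma_t\big(|U'(s_t)|+k\|e_t\|\big)+\|\zeta^t\|\lesssim t^{-b+2\delta}=o(r(s_t)).
$$
It stays in $\Omega_2$, so the projection does not change it.

Expand $\Gamma^{-1}$ to first order and use (25). The resulting errors are $\mathcal O(s_t^{-a}l_t)$, which is $o(t^{-b})$ by (23). We obtain
$$
s_{t+1}-s_t=-\gamma_tU'(s_t)+\langle\mathbf t(s_t),\zeta^t\rangle+o(t^{-b}), \tag{30}
$$
$$
\|e_{t+1}\|\le(1-\gamma_tk)\|e_t\|+\|\zeta^t\|+\mathcal O(s_t^{-a}l_t)\le\big(1-\tfrac12\gamma_tk\big)\|e_t\|+K\gamma_tt^{g-b+\delta}. \tag{31}
$$
By (30), $|s_{t+1}-s_t|\lesssim t^{-b+\delta}$. This is less than the increment of $t^{1-b+\delta}\log t$, so the upper bound on $s_{t+1}$ holds.

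By (29) and (31), $\ t^{b-g-2\delta}k\|e_{t+1}\|\le1-\gamma_tk/4$. Replacing $t$ and $k(s_t)$ on the left by $t+1$ and $k(s_{t+1})$ costs a factor $1+\mathcal O(t^{2\delta-1})$. This factor is $1+o(\gamma_tk)$, because $\gamma_tk\gtrsim t^{-g-3ap}/\log t$ and $g+3ap+2\delta<1$. So the bound on $e_{t+1}$ holds as well.

**Step 3: the motion is almost one-way.** The lower bound on $s_t$, together with (23) and (24), gives
$$
\gamma_tU'(s_t)\le K\Big(\frac{t^{b-g-1}}{\log t}+t^{-b+\delta}s_t^{\mu-\nu/(p-1)}\Big)=o(t^{-b}).
$$
The first term is where the threshold $2b-g\le1$ enters. By (30),
$$
s_{t+1}-s_t\ge\langle\mathbf t(s_t),\zeta^t\rangle-o(t^{-b}). \tag{32}
$$
The upper bound on $s_t$ gives
$$
H(s_t)\ge t^{g-b+\delta(1-\nu)}/\log t.
$$
If $s_t$ lies on a pawl, then $-\gamma_tU'(s_t)\gtrsim t^{-b+\delta(1-\nu)}/\log^2t$. This dominates the other terms of (30), so $s_{t+1}>s_t$.

In any case, (32) limits a backward step to $2t^{-b}\log t=o(\omega(s_t))$. Every pawl to the left of $s_t$ has length at least $\omega(s_t)/2$. Hence the sequence never crosses the left endpoint of a pawl backwards. The nearest such endpoint to the left of $s$ is within $2\ell(s)$. Therefore
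$$
s_{i'}\ge s_i-2\ell(s_i)=s_i-o(i^{\tau-b})\qquad\text{for }T_2\le i<i'\le t+1. \tag{33}
$$

**Step 4: the iterate advances.** Consider a block with $T_2\le t_j<t_{j+1}\le t+1$. By (33), $s_{t_{j+1}}-s_{t_j}\ge-o(\Lambda_j)$. If the block is favorable, we claim that
$$
s_{t_{j+1}}-s_{t_j}\ge\Lambda_j/(4B). \tag{34}
$$
If $s_i>s_{t_j}+1/(2B)$ for some $i\in I_j$, this follows from (33) and $\Lambda_j\le1$. Otherwise, using (33) again, $\|\mathbf t(s_i)-v_j\|\le|s_i-s_{t_j}|\le1/(2B)$ throughout the block. Summing (32) then gives an advance of at least $\Lambda_j-\Lambda_j/2-o(\Lambda_j)$. This proves (34).

Let $J_0$ be the first index with $t_{J_0}\ge T_2$, and let $J$ be the last with $t_J\le t+1$.

If $J<2J_0/\vartheta$, then $t\lesssim T$, and (33) gives $s_{t+1}\ge s^*-1\gtrsim(t+1)^{1-b}$.

If $J\ge2J_0/\vartheta$, then at least $\vartheta J/2$ blocks in $[J_0,J)$ are favorable. By (28), (33) and (34),
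$$
s_{t+1}\ge\Big(\frac\vartheta{8B}-o(1)\Big)J\Lambda_J\gtrsim(t+1)^{1-b}.
$$
In both cases, $\kappa_1$ affects only the $o(\cdot)$ terms and not the final implied constant. We may therefore fix $\kappa_1$ below both constants, and small enough for the case $t=T_2$, and then take $T$ large. This completes the induction.

**Step 5: the values oscillate.** We have shown that $\Phi(x^t)>0$ for all $t$. By (27),
$$
\Phi(x^t)-1-\sin\log\log s_t\to0\quad\text{as }t\to\infty.
$$
Since $s_t\to\infty$ with increments tending to zero, the limit points of $\Phi(x^t)$ fill $[0,2]$. Finally, (23) and (29) give
$$
\limsup_{t\to\infty}\big|\log\log s_t-\log\log(t^{1-b})\big|\le\frac\delta{1-b}<\frac a2<\frac1{10},
$$
which proves (20). □
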